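\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\overline{\mathcal{F}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\RBM}{\mathrm{RBM}}
\newcommand{\DBM}{\mathrm{DBM}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bA}{\mathbf{A}}
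\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\textbf{On the approximation error of restricted and deep Boltzmann machines}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Boltzmann machines can approximate every distribution on $\{0,1\}^n$ arbitrarily well, and for this they need at least $2^n-1$ parameters. How large they must be to reach a prescribed positive error has been an open problem. In this paper we solve it up to constant factors. For a fixed Kullback--Leibler error, a restricted Boltzmann machine needs $\Theta(2^n/n^2)$ hidden units, and a deep Boltzmann machine of width $n$ needs $\Theta(2^n/n^3)$ layers. In both cases the number of parameters is smaller than the dimension of the probability simplex by a factor of order $n$. We also determine the dependence on the error, from zero up to any fixed fraction of the trivial bound $n\log 2$. The proof rests on a new construction in which the target is encoded in the order of the thresholds of the hidden units, while their large contributions to the energy add up to a known quadratic polynomial.

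\section{Introduction}
Boltzmann machines are among the oldest generative models in machine learning (see \cite{AHS85}). The two architectures which have received most attention are the restricted Boltzmann machine, which has one hidden layer (\cite{Smo86,FH91}), and the deep Boltzmann machine, which has many (\cite{SH09}). A central theoretical question is how their ability to approximate distributions grows with their size, see, e.g., \cite{LB08,MA11,MRA11,MCPZ13,Mon15,RD26} and the review \cite{Mon18}.

\subsection{Approximation of distributions}
Let $\Delta_n$ be the set of all probability distributions on $\{0,1\}^n$. If a model $\M\subseteq\Delta_n$ is fitted by maximum likelihood to data from $p\in\Delta_n$, the part of the error which no amount of data can remove is the infimum over $q\in\M$ of the Kullback--Leibler divergence
\[
D(p\|q)=\sum_{\bx}p(\bx)\cdot\log\frac{p(\bx)}{q(\bx)}.
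\]
We study its worst case, the \textit{maximal approximation error}
\[
D(\M)=\sup_{p\in\Delta_n}\inf_{q\in\M}D(p\|q).
\]
A model with $D(\M)=0$ is called a \textit{universal approximator}. At the other extreme, every model which contains the uniform distribution satisfies $D(\M)\le n\log2$.

\subsection{Boltzmann machines}
A Boltzmann machine is given by a finite graph. Its vertices are units with states $s_i\in\{0,1\}$, and $n$ of them are called \textit{visible}. Every unit has a real bias $b_i$ and every edge has a real weight $w_{ij}$. The joint distribution of all units is proportional to
\begin{equation}\label{joint}
\exp\Big(\sum_i b_is_i+\sum_{\{i,j\}\text{ edge}}w_{ij}s_is_j\Big).
\end{equation}
The corresponding model consists of the marginal distributions of the visible units for all choices of the parameters. We write $W$ for the total number of biases and weights.

In the \textit{restricted Boltzmann machine} $\RBM(n,m)$ each of $m$ hidden units is joined to each visible unit and there are no other edges, so $W=mn+m+n$. Set $\sigma(t)=\log(1+e^t)$. Summation over the hidden units shows that $\RBM(n,m)$ consists of the distributions proportional to $e^f$, where $f$ belongs to
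\begin{equation}\label{F}
\F(n,m)=\Big\{\ell_0+\sum_{j=1}^m\sigma\circ\ell_j\;:\;\ell_0,\dots,\ell_m:\{0,1\}^n\to\R\text{ affine}\Big\}.
\end{equation}
These functions are neural networks with one hidden layer in which all output weights are equal to $+1$ (cf.\ \cite{MCPZ13}).

The \textit{deep Boltzmann machine} $\DBM(n,L)$ has $L$ hidden layers of $n$ units each, and its edges join consecutive layers. Its distributions are proportional to
\[
\sum_{\bh_1,\dots,\bh_L\in\{0,1\}^n}\exp\Big(\sum_{l=1}^L\bh_{l-1}^\top\bA_l\bh_l+\sum_{l=0}^L\bb_l^\top\bh_l\Big),\qquad \bh_0=\bx,
\]
with $\bA_l\in\R^{n\times n}$ and $\bb_l\in\R^n$, so $W=Ln^2+(L+1)n$. Both families of models increase with their size. The quantities which we want to determine are
\begin{align*}
m^*(n,\epsilon)&=\min\{m\in\N_0: D(\RBM(n,m))\le\epsilon\},\\
L^*(n,\epsilon)&=\min\{L\in\N_0: D(\DBM(n,L))\le\epsilon\}.
\end{align*}

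\subsection{Parameter counting}
Most earlier work concerns $\epsilon=0$. \cite{FH91} and \cite{LB08} showed that about $2^n$ hidden units make a restricted Boltzmann machine a universal approximator. \cite{MA11} reduced this number to $2^{n-1}-1$, and the results of \cite{MR17} imply
\[
m^*(n,0)\le\frac{2(\log n+1)}{n+1}\cdot2^n-1
\]
(cf.\ \cite{Mon18}). For deep machines, \cite{Mon15} proved $L^*(n,0)=O(2^n/n)$ for $n$ of the form $2^k+k+1$. Since $\Delta_n$ has dimension $2^n-1$, a universal approximator needs $W\ge2^n-1$. This yields lower bounds of order $2^n/n$ for $m^*(n,0)$ and of order $2^n/n^2$ for $L^*(n,0)$.

Positive errors were studied in \cite{MRA11}, where
\[
D(\RBM(n,m))\le\log(2^n/m)+O(1)\qquad(1\le m<2^{n-1})
\]
is shown. Bounds of this kind are obtained by placing inside the model all distributions which are constant on the blocks of a fixed partition. In combination with \cite{MR17} this gives $m^*(n,\epsilon)=O(2^n\log n/n)$ for fixed $\epsilon$, which is the same order as for $\epsilon=0$. The method spends at least one parameter per block, so for fixed $\epsilon$ it cannot get below a constant multiple of $2^n$ parameters.

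In the other direction, the dimension of a model does not by itself bound a positive error. It is known that some distributions require exponentially many hidden units (cf.\ \cite{MCPZ13}), but to our knowledge no matching bounds on $m^*(n,\epsilon)$ or $L^*(n,\epsilon)$ have been obtained for any fixed $\epsilon>0$.

\subsection{Main results in this article}
We show that for every fixed $\epsilon>0$ the order of $m^*(n,\epsilon)$ is $2^n/n^2$ and the order of $L^*(n,\epsilon)$ is $2^n/n^3$. This improves the upper bounds above by factors of order $n\log n$ and $n^2$, respectively. Both machines then have only $\Theta(2^n/n)$ parameters, and we prove that no Boltzmann machine on any graph can do with a smaller order. The bounds also match in their dependence on $\epsilon$.

In such a small machine a typical parameter has to carry of order $n$ bits of information about the target. For threshold circuits, savings of this kind go back to \cite{Nec64} and \cite{Lup73}, and storing information in the order of thresholds is the idea behind the superlinear VC dimension bounds of \cite{Maa94} and \cite{Sak93}. These constructions do not carry over directly. A threshold gate reports only the sign of its input, whereas a hidden unit in \eqref{F} adds the whole of a large positive input to the logarithm of the probability. Since no negative output weights are available, a second unit cannot subtract it again. We arrange the thresholds such that the sum of all large contributions is a quadratic polynomial, which a negligible number of further units can remove. A second new ingredient is an identity on the hypercube which lets one set of hidden units serve many unrelated parts of the target at once.

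We use several further known devices. Reading a table from a weight matrix with an indicator vector, and rebuilding function values from increments in a finite set, are techniques from the approximation theory of ReLU networks (\cite{Yar18,KL21}). Partitions of the cube by Hamming codes are classical in circuit synthesis, and such codes were applied to restricted Boltzmann machines in \cite{CMS10}. Our deep machines move weight between states in the manner of the sharing steps of \cite{SH08} and \cite{LB10}, which \cite{Mon15} transferred to undirected networks. The lower bound follows the sign counting method of \cite{War68}.

\subsection{Notation}
We set $\N_0=\N\cup\{0\}$, $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$, and $\log$ is the natural logarithm. For binary vectors, $\oplus$ is addition modulo two, $|\bx|$ is the number of ones in $\bx$, and $\be_i$ is the $i$-th unit vector. We write $\be_E=\sum_{i\in E}\be_i$. For fixed $\bx^\circ$, every coordinate of $\bx\oplus\bx^\circ$ is an affine function of $\bx$. The indicator function of a set $S$ is $\one_S$, and $\one_{\bx}$ stands for $\one_{\{\bx\}}$. Functions on $\{0,1\}^n$ are regarded as points of $\R^{2^n}$, and $\Fb(n,m)$ is the closure of $\F(n,m)$ in this space. These classes increase with $m$ and satisfy
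\begin{equation}\label{add}
\Fb(n,m)+\Fb(n,m')\subseteq\Fb(n,m+m').
\end{equation}
The constants $c_1,c_2,\dots$ are positive, and they are absolute unless stated otherwise.

\subsection{Outline}
Section \ref{se2} states the bounds on $m^*$ and $L^*$. In Section \ref{se3} we give a representation theorem for restricted machines, and in Section \ref{se4} we turn restricted machines into deep ones. These results are combined in Section \ref{se5}. Appendix \ref{appA} proves the representation theorem and Appendix \ref{appB} proves the lower bound.

\section{Main result}\label{se2}
The dependence on the error is described by
\[
R(\epsilon)=\log\frac1{1-e^{-\epsilon}}\qquad\text{and}\qquad\rho_n(\epsilon)=\min\{n,R(\epsilon)\},
\]
where $R(0)=\infty$. The function $R$ behaves like $\log(1/\epsilon)$ for small $\epsilon$ and like $e^{-\epsilon}$ for large $\epsilon$. More precisely,
\begin{equation}\label{R}
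\max\Big\{e^{-\epsilon},\log\frac1\epsilon\Big\}\le R(\epsilon)\le\frac{e^{-\epsilon}}{1-e^{-\epsilon}}\quad(\epsilon>0),
\qquad R(\epsilon)\le\log\frac2\epsilon\quad(0<\epsilon\le1).
\end{equation}

\begin{theorem}\label{th1}
Let $\delta\in(0,1)$. There are constants $c_1,c_2>0$ and $n_0\in\N$, depending only on $\delta$, such that for all $n\ge n_0$ and all $0\le\epsilon\le(1-\delta)\cdot n\log2$ the following holds.

\noindent\textbf{a)} The minimal number of hidden units of a restricted Boltzmann machine with maximal approximation error at most $\epsilon$ satisfies
\[
c_1\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^2}\le m^*(n,\epsilon)\le c_2\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^2}.
\]
\textbf{b)} The minimal number of hidden layers of a deep Boltzmann machine of width $n$ with maximal approximation error at most $\epsilon$ satisfies
\[
c_1\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^3}\le L^*(n,\epsilon)\le c_2\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^3}.
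\]
\end{theorem}

For a comparison with \cite{MRA11} we also express the error in terms of the number of hidden units.

\begin{corollary}\label{co1}
For all $n,m\in\N$ with $2\le m\le2^n/n^2$ we have
\[
\log\frac{2^n}{m\cdot n^2}-6\le D(\RBM(n,m))\le\log\frac{2^n}{m\cdot(\log_2m)^2}+c_3.
\]
If in addition $m\ge2^{\delta n}$, then $D(\RBM(n,m))$ equals $\log(2^n/(mn^2))$ up to an additive constant which depends only on $\delta$.
\end{corollary}

\begin{remark}
The upper bounds hold in a pointwise sense. For every $p$ we find a $q$ in the closure of the model with $p(\bx)\le e^\epsilon\cdot q(\bx)$ for all $\bx$. Hence Theorem \ref{th1} remains true for the R\'enyi divergence of any order in $[1,\infty]$.
\end{remark}

\begin{remark}
An exponential family with maximal approximation error below $\log2$ must have the full dimension $2^n-1$ (see \cite{Rau13}). In contrast, Theorem \ref{th1} with $\epsilon=1/n$ gives restricted Boltzmann machines whose error tends to zero and which have only $O(2^n\log n/n)$ parameters. A constant fraction of $2^n$ parameters becomes necessary only when the error is exponentially small in $n$.
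\end{remark}

\begin{remark}
We do not determine the leading constants. For $m=2^{o(n)}$, where the error is $(1-o(1))\cdot n\log2$, Corollary \ref{co1} leaves an additive gap of $2\log(n/\log_2m)+O(1)$. As in the constructions cited above, the size of the weights is not restricted, and we make no claim about finding them by a training algorithm.
\end{remark}

\section{Approximation of functions on the cube by restricted Boltzmann machines}\label{se3}
We begin with the partition of the cube into spheres of radius one. Let $k=2^h$ with $h\in\N_0$. Identify $[k]$ with the vector space $\mathbb{F}_2^h$, and set
\[
H_k=\Big\{\bu\in\{0,1\}^k:\sum_{a:\,u_a=1}a=0\Big\}.
\]
Flipping the coordinate $a$ adds $a$ to the sum in this definition. So for every $\bu\in\{0,1\}^k$ there is exactly one $a$ with $\bu\oplus\be_a\in H_k$. Consequently the spheres
\[
S(\bu^\circ)=\{\bu^\circ\oplus\be_a:a\in[k]\}\qquad(\bu^\circ\in H_k)
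\]
form a partition of $\{0,1\}^k$, and $H_k$ has $2^k/k$ elements.

\begin{definition}\label{de1}
Let $k\ge2$ and $r\ge1$ be powers of two, let $t=n-k-r\ge1$, and write $\bx=(\bu,\bv,\bz)\in\{0,1\}^k\times\{0,1\}^r\times\{0,1\}^t$.

\noindent\textbf{a)} A cell is a set $\{\bu\}\times S(\bv^\circ)\times\{\bz\}$ with $\bv^\circ\in H_r$. Its $i$-th point is $(\bu,\bv^\circ\oplus\be_i,\bz)$.

\noindent\textbf{b)} A function $f:\{0,1\}^n\to\R$ has codebook $\V\subseteq\R^r$ if for every cell there are $\kappa\in\R$ and $\bV\in\V$ such that the value of $f$ at the $i$-th point of the cell is $\kappa+V_i$ for all $i\in[r]$.
\end{definition}

The cells form a partition of $\{0,1\}^n$ into sets of size $r$. Our next theorem shows that one hidden unit can serve of order $k$ cells, provided the codebook is not too large.

\begin{theorem}\label{th2}
In the setting of Definition \ref{de1}, let $f$ have a codebook with $J$ elements. Then $f\in\Fb(n,m)$ for
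\[
m=\frac{4\cdot2^n+J\cdot2^{2k+r}}{k\cdot r}+4n^2\cdot2^{k+r}.
\]
\end{theorem}

An arbitrary distribution can be brought into this form by rounding its conditional distribution on every cell.

\begin{corollary}\label{co2}
There is a constant $c_4\ge1$ with the following property. For $n\in\N$ and $\epsilon\in[0,1]$ there is an $m\le c_4\cdot\rho_n(\epsilon)\cdot2^n/n^2$ such that for every strictly positive $p\in\Delta_n$ some $f\in\Fb(n,m)$ satisfies
\begin{equation}\label{env}
p\le e^f\qquad\text{and}\qquad\sum_{\bx}e^{f(\bx)}\le1+\epsilon.
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{R} we have $\rho_n(\epsilon)\ge1/e$. For $n<8$ we can therefore take $f=\log p$ and $m=2^n$ (see Lemma \ref{lefew} in Appendix \ref{appA}). Let $n\ge8$, and let $k$ be the largest power of two with $k\le n/4$.

Assume first that $\epsilon>0$ and $\log_2(9/\epsilon)\le n/4$. Let $r$ be the largest power of two with $r\cdot\log_2(9/\epsilon)\le n/4$, and set $Q=\lceil r/\epsilon\rceil$. On a cell with points $\bx_1,\dots,\bx_r$ and total probability $P$ we define
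\[
N_i=\Big\lfloor\frac{Q\cdot p(\bx_i)}{P}\Big\rfloor+1\qquad\text{and}\qquad f(\bx_i)=\log\frac PQ+\log N_i.
\]
The $N_i$ are positive integers with sum at most $Q+r$. Hence $p(\bx_i)\le e^{f(\bx_i)}$ and $\sum_ie^{f(\bx_i)}\le(1+\epsilon)\cdot P$, which gives \eqref{env}. The possible vectors $(\log N_i)_{i\in[r]}$ form a codebook of size
\[
J\le\binom{Q+r}{r}\le\Big(e\cdot\Big(2+\frac1\epsilon\Big)\Big)^r\le\Big(\frac9\epsilon\Big)^r\le2^{n/4}.
\]
In the remaining case we take $r=1$ and $f=\log p$, which has the codebook $\{0\}$.

In both cases $n/8<k\le n/4$, $r\le n/4$, $J\le2^{n/4}$ and $1/r\le\min\{1,8\log_2(9/\epsilon)/n\}$. Theorem \ref{th2} yields $f\in\Fb(n,m)$ with
\[
m\le\frac{5\cdot2^n}{k\cdot r}+4n^2\cdot2^{n/2}\le40\cdot\frac{2^n}{n^2}\cdot\min\Big\{n,8\log_2\frac9\epsilon\Big\}+4n^2\cdot2^{n/2}.
\]
Since \eqref{R} implies $\log(9/\epsilon)\le7R(\epsilon)$, this is the claimed bound.
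\end{proof}

For uniform distributions on arbitrary sets no rounding is needed, so that the smaller size suffices even for error zero.

\begin{corollary}\label{co3}
Let $n\ge8$ and $m\ge320\cdot2^n/n^2+4n^2\cdot2^{n/2}$. Then the closure of $\RBM(n,m)$ contains the uniform distribution on every nonempty set $S\subseteq\{0,1\}^n$.
\end{corollary}

\begin{proof}
Let $k=r$ be the largest power of two not exceeding $n/4$. Apply Theorem \ref{th2} to $f=T\cdot\one_S$, which has the codebook $\{0,T\}^r$, and let $T\to\infty$.
\end{proof}

\begin{proof}[Sketch of the proof of Theorem \ref{th2}]
On $S(\bu^\circ)\times S(\bv^\circ)\times\{0,1\}^t$ a point is described by $a\in[k]$, $i\in[r]$ and the integer $y$ with binary digits $\bz$. There a hidden unit $j$ can have the input
\[
\Lambda\cdot(y-\theta_{j,a})+\alpha_{j,a}+\xi_{j,i}
\]
with arbitrary numbers $\theta_{j,a}$, $\alpha_{j,a}$ and $\xi_{j,i}$. For large $\Lambda$ it switches on when $y$ passes $\theta_{j,a}$. For every $a$ we let the same number of units switch on at the same places. Then the terms of order $\Lambda$ add up to a quadratic polynomial in $y$. We are still free to decide, separately for every $a$, \textit{which} units switch on at which place. This choice determines the increments of the remaining terms, and we use it to produce the values of $f$. The details are given in Appendix \ref{appA}.
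\end{proof}

\section{Approximation of functions on the cube by deep Boltzmann machines}\label{se4}
A layer of width $n$ cannot hold a copy of $\bx$ and further units at the same time. We therefore build the distribution block by block and use a small subcube as working space. For $L\in\N_0$, let $\G_L$ be the closure of the set of all positive multiples of elements of $\DBM(n,L)$.

\begin{theorem}\label{th3}
Let $n=s+d+t$ with $s,d,t\in\N$, and write $\bx=(\bu,\bv,\bz)\in\{0,1\}^s\times\{0,1\}^d\times\{0,1\}^t$. Let $f:\{0,1\}^n\to\R$ satisfy $f(\bu,\cdot,\bz)\in\Fb(d,m)$ for all $\bu$ and $\bz$. Then $e^f\in\G_L$ for
\[
L=2^{n-d}\cdot\big(6+4\lceil m/t\rceil\big)+2^{n-s+1}.
\]
\end{theorem}

The construction repeats a single operation, which is described in the next lemma. A subcube is a subset of $\{0,1\}^n$ obtained by fixing some coordinates.

\begin{lemma}\label{lemove}
Let $g\in\G_L$, let $C$ be a subcube, let $I\subseteq[n]$ and $\tau\in\{0,1\}$, and let $\ell_i$ $(i\in I)$ be affine functions. Then
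\[
g+\sum_{\bx\in C}g(\bx)\sum_{\emptyset\ne E\subseteq\{i\in I:\,x_i\ne\tau\}}\exp\Big(\sum_{i\in E}\ell_i(\bx)\Big)\cdot\one_{\bx\oplus\be_E}\;\in\;\G_{L+2}.
\]
\end{lemma}

\begin{proof}
By attaching a new visible layer we see that every linear map
\begin{equation}\label{layer}
g\mapsto\Big(\by\mapsto\sum_{\bx}g(\bx)\cdot\exp\big(\bx^\top\bA\by+\ba^\top\bx+\bb^\top\by+c\big)\Big)
\end{equation}
sends $\G_L$ into $\G_{L+1}$. Let $P(\bx)=\bx^\top\bA\bx+\ba^\top\bx+c$ be any polynomial of degree at most two. Because of $|\bx\oplus\by|=\sum_i(x_i+y_i-2x_iy_i)$, the exponent $\bx^\top\bA\by+\ba^\top\bx+c-\Lambda\cdot|\bx\oplus\by|$ is admissible in \eqref{layer}. Letting $\Lambda\to\infty$ gives $g\cdot e^P\in\G_{L+1}$. For affine functions $\tilde\ell_1,\dots,\tilde\ell_n$ we use this with $P(\bx)=-\sum_ix_i\tilde\ell_i(\bx)$ and apply \eqref{layer} once more. This shows that
\begin{equation}\label{two}
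\by\mapsto\sum_{\bx}g(\bx)\cdot\exp\Big(\sum_{i=1}^n(y_i-x_i)\cdot\tilde\ell_i(\bx)\Big)
\end{equation}
belongs to $\G_{L+2}$.

The Hamming distance $d_C(\bx)$ from $\bx$ to $C$ is an affine function with values in $\{0,\dots,n\}$. Set
\[
h_i(\bx)=\begin{cases}
2x_i-1&\text{if }i\notin I,\\
(n+1)\cdot x_i-d_C(\bx)&\text{if }i\in I\text{ and }\tau=1,\\
d_C(\bx)-(n+1)\cdot(1-x_i)&\text{if }i\in I\text{ and }\tau=0.
\end{cases}
\]
We have $h_i(\bx)\ge0$ if $x_i=1$ and $h_i(\bx)\le0$ if $x_i=0$. Hence $(y_i-x_i)\cdot h_i(\bx)=-|h_i(\bx)|$ whenever $y_i\ne x_i$. Moreover, $h_i(\bx)=0$ holds if and only if $i\in I$, $\bx\in C$ and $x_i\ne\tau$, and then $y_i\neq x_i$ means $y_i-x_i=2\tau-1$. Put $\ell_i=0$ for $i\notin I$, choose $\tilde\ell_i=(2\tau-1)\cdot\ell_i+\Lambda\cdot h_i$ in \eqref{two}, and let $\Lambda\to\infty$. The limit is the function in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
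Since $\G_L$ is closed, we may assume $f(\bu,\cdot,\bz)\in\F(d,m)$ for all $\bu$ and $\bz$. The working space is $C_0=\{\bx:\bu=\bo\}$. Set $\bx^*=(\be_1,\bo,\bo)$.

In a \textit{first step} we show how to add one block. Let $g\in\G_l$ vanish on $C_0$ and satisfy $g(\bx^*)>0$. Let $B=\{\bu^\circ\}\times\{0,1\}^d\times\{\bz^\circ\}$ with $\bu^\circ\ne\bo$. We claim
\begin{equation}\label{block}
g+e^f\cdot\one_B\in\G_{l+6+4\lceil m/t\rceil}.
\end{equation}
Write $f(\bu^\circ,\bv,\bz^\circ)=c+\bb^\top\bv+\sum_{j=1}^m\sigma(\psi_j(\bv))$ with affine functions $\psi_j$. Call a function $G$ on $\{0,1\}^d$ \textit{available at depth} $l'$ if
\[
g+\lambda\cdot\sum_{\bv}G(\bv)\cdot\one_{(\bo,\bv,\bo)}\in\G_{l'}\qquad\text{for all }\lambda>0.
\]
Lemma \ref{lemove} with $C=\{\bx^*\}$, $I=\{1\}$, $\tau=0$ and a constant $\ell_1$ shows that $\one_{\bo}$ is available at depth $l+2$. All further applications of the lemma in this step use $C=C_0$, so they do not act on the summand $g$.

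Take for $I$ the coordinates of $\bv$, let $\tau=1$, and let the $\ell_i$ be the entries of $\bb$. This makes $\exp(\bb^\top\bv)$ available at depth $l+4$.

Now let $G$ be available at depth $l'$, and consider $t'\le t$ of the functions $\psi_j$, say $\psi_1,\dots,\psi_{t'}$. Take for $I$ the first $t'$ coordinates of $\bz$. Apply the lemma with $\tau=1$ and the functions $\psi_j-\Lambda$, and then again with $\tau=0$ and the constant functions $\Lambda$. If $z_j=0$ for all $j>t'$, the resulting value at $(\bo,\bv,\bz)$ is
\[
\lambda\cdot G(\bv)\cdot\prod_{j\le t':\,z_j=1}e^{\psi_j(\bv)-\Lambda}\cdot\prod_{j\le t':\,z_j=0}\big(1+e^{\psi_j(\bv)}\big),
\]
and otherwise it is zero. For $\Lambda\to\infty$ we see that $G\cdot\prod_{j\le t'}(1+e^{\psi_j})$ is available at depth $l'+4$. After $\lceil m/t\rceil$ such rounds, $\exp(f(\bu^\circ,\cdot,\bz^\circ)-c)$ is available at depth $l+4+4\lceil m/t\rceil$.

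Finally, let $I$ be the set of coordinates in which $(\bu^\circ,\bo,\bz^\circ)$ equals one. Choose $\lambda=\exp(c-\Lambda|I|)$, and apply the lemma with $\tau=1$ and $\ell_i=\Lambda$. For every $E\subseteq I$, the point $(\bo,\bv,\bo)\oplus\be_E$ then carries, in addition to the value of $g$, the weight
\[
\exp\big(f(\bu^\circ,\bv,\bz^\circ)-\Lambda\cdot(|I|-|E|)\big).
\]
For $\Lambda\to\infty$ only $E=I$ survives, which proves \eqref{block}.

In a \textit{second step} we assemble $e^f$. For $\eta>0$ the function $\eta\cdot\one_{\bx^*}$ is the limit of $\eta\cdot\exp(-\Lambda|\bx\oplus\bx^*|)$ and hence lies in $\G_0$. The function in \eqref{block} again vanishes on $C_0$ and is positive at $\bx^*$. So we can add all blocks with $\bu^\circ\ne\bo$ one after another. There are fewer than $2^{n-d}$ of them, and $\eta\to0$ gives
\[
e^f\cdot(1-\one_{C_0})\in\G_{2^{n-d}\cdot(6+4\lceil m/t\rceil)}.
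\]
Each of the $2^{n-s}$ points $(\bo,\bv,\bz)$ of $C_0$ now receives its value by one application of Lemma \ref{lemove} with $C=\{(\be_1,\bv,\bz)\}$, $I=\{1\}$, $\tau=0$ and the constant $\ell_1=f(\bo,\bv,\bz)-f(\be_1,\bv,\bz)$. This takes $2^{n-s+1}$ further layers.
\end{proof}

\section{Proof of Theorem 1}\label{se5}
\textit{Upper bounds.} We say that a model $\M$ \textit{dominates at level} $\epsilon$ if for every $p\in\Delta_n$ there is a $q$ in the closure of $\M$ with $p\le e^\epsilon\cdot q$. Since $D(p\|\cdot)$ is continuous at such a $q$, this implies $D(\M)\le\epsilon$. By compactness it suffices to check domination for strictly positive $p$.

Let $\epsilon\le1$. For a) we take $f$ from Corollary \ref{co2}. Then $q=e^f/\sum_{\bx}e^{f(\bx)}$ lies in the closure of $\RBM(n,m)$ and satisfies $p\le(1+\epsilon)\cdot q\le e^\epsilon\cdot q$.

For b) we set $d=\lceil n/2\rceil$, $s=\lceil3\log_2n\rceil$ and $t=n-d-s$, so that $t\ge n/4$ for large $n$. For every $(\bu,\bz)$ we apply Corollary \ref{co2} in dimension $d$ to the conditional distribution of $\bv$ given $(\bu,\bz)$, and we add the logarithm of the probability of $(\bu,\bz)$ to the resulting function. This defines a function $f$ on $\{0,1\}^n$ which satisfies \eqref{env} and the assumption of Theorem \ref{th3} with $m\le4c_4\cdot\rho_n(\epsilon)\cdot2^d/n^2$. Hence $\DBM(n,L)$ dominates at level $\epsilon$ for some
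\[
L\le2^{n-d}\cdot\Big(10+\frac{16m}{n}\Big)+\frac{2^{n+1}}{n^3}\le c_5\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^3},
\]
where we have used $\rho_n(\epsilon)\ge1/e$.

For larger errors we ignore some coordinates. Let $n'\le n$, let $p'$ be the marginal distribution of the first $n'$ coordinates under $p$, and assume $p'\le e\cdot q'$. The product $q$ of $q'$ with the uniform distribution on $\{0,1\}^{n-n'}$ satisfies $p\le e\cdot2^{n-n'}\cdot q$. In both architectures $q$ is obtained from $q'$ by adding units whose parameters are all zero. Therefore, with the same $m$ or $L$,
\begin{equation}\label{lift}
\begin{gathered}
\text{domination at level $1$ in dimension $n'$ implies}\\
\text{domination at level $1+(n-n')\log2$ in dimension $n$.}
\end{gathered}
\end{equation}
For $1<\epsilon\le(1-\delta)\cdot n\log2$ we choose $n'=n-\lfloor(\epsilon-1)/\log2\rfloor$. Then $n'\ge\delta n$, and \eqref{R} gives
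\[
2^{n'}\le2e\cdot e^{-\epsilon}\cdot2^n\le2e\cdot\rho_n(\epsilon)\cdot2^n.
\]
By the cases already treated, $c_4\cdot2^{n'}/(n')^2$ hidden units or $c_5\cdot2^{n'}/(n')^3$ layers suffice. This completes the proof of both upper bounds.

\medskip
\noindent\textit{Lower bounds.} By Lemma \ref{lelow} in Appendix \ref{appB}, an error of at most $\epsilon$ requires $W\ge c_6\cdot\rho_n(\epsilon)\cdot2^n/n$. We have $W\le2(m+1)\cdot n$ for $\RBM(n,m)$ and $W\le2(L+1)\cdot n^2$ for $\DBM(n,L)$. Hence
\[
m^*(n,\epsilon)+1\ge\frac{c_6}{2}\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^2}\qquad\text{and}\qquad L^*(n,\epsilon)+1\ge\frac{c_6}{2}\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n^3}.
\]
Because of $\rho_n(\epsilon)\cdot2^n\ge e^{-\epsilon}\cdot2^n\ge2^{\delta n}$, both right-hand sides are at least two for large $n$. So we can take $c_1=c_6/4$. \qed

\appendix

\section{APPENDIX: CONSTRUCTION OF THE RESTRICTED BOLTZMANN MACHINE}\label{appA}
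This appendix proves Theorem \ref{th2}.

\subsection{Notation}
We keep the setting of Definition \ref{de1}. Set $Y=2^t$ and
\[
y(\bz)=\sum_{l=1}^t2^{l-1}z_l\in\{0,\dots,Y-1\}.
\]
Let $\mathcal{P}$ be the linear space of all functions
\[
(\bu,\bv,\bz)\mapsto\beta_0(\bu,\bv)+\beta_1(\bu,\bv)\cdot y(\bz)+\beta_2(\bu,\bv)\cdot y(\bz)^2
\]
with arbitrary $\beta_0,\beta_1,\beta_2:\{0,1\}^{k+r}\to\R$.

\subsection{An auxiliary result}
The elements of $\mathcal{P}$ need few hidden units, however large their coefficients are. Part a) of the next lemma is the classical construction of \cite{FH91} and \cite{LB08}.

\begin{lemma}\label{lefew}
\textbf{a)} A function on $\{0,1\}^n$ which depends on at most $d$ coordinates belongs to $\Fb(n,2^d)$.

\noindent\textbf{b)} We have $\mathcal{P}\subseteq\Fb(n,4n^2\cdot2^{k+r})$.
\end{lemma}

\begin{proof}
a) Write the function as $g(\bx')$, where $\bx'\in\{0,1\}^d$ collects the relevant coordinates. After adding a constant we may assume $g>0$. For every $\bx^\circ\in\{0,1\}^d$ choose $c\in\R$ with $\sigma(c)=g(\bx^\circ)$. For $\Lambda\to\infty$ the function $\sigma(c-\Lambda|\bx'\oplus\bx^\circ|)$ converges to $g(\bx^\circ)\cdot\one_{\bx^\circ}(\bx')$. Summing over $\bx^\circ$ proves a).

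b) Using $z_l=z_l^2$, we can write an element of $\mathcal{P}$ as
\[
\beta_0(\bu,\bv)+\sum_{l,l'\in[t]}\gamma_{l,l'}(\bu,\bv)\cdot z_lz_{l'}.
\]
There are $t^2+1\le n^2$ summands, and each of them depends on at most $k+r+2$ coordinates. Now apply a) and \eqref{add}.
\end{proof}

\subsection{Idea of the proof of Theorem 2}
By Lemma \ref{lefew} it is enough to produce $f$ up to an element of $\mathcal{P}$. We proceed in \textit{four} key steps:
\begin{enumerate}
\item Given $k$ vectors, find $2^k$ vectors which can be paired in $k$ ways, such that in the $a$-th pairing every pair sums to the $a$-th given vector or to its negative.
\item Use these pairings to choose the thresholds.
\item Turn the thresholds into hidden units for one product of two spheres.
\item Sum over all such products and remove the polynomial part.
\end{enumerate}

\subsection{Key step 1: Sharing weight vectors}
The vector $\bxi_j=(\xi_{j,1},\dots,\xi_{j,r})$ of a hidden unit does not depend on $a$, but different values of $a$ may call for entirely different elements of the codebook. The next lemma resolves this conflict.

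\begin{lemma}\label{lecube}
Let $k\ge2$ and $\bV_1,\dots,\bV_k\in\R^r$. For $\bs\in\{-1,1\}^k$ set
\[
\bxi_{\bs}=\frac12\cdot\Big(\prod_{b=1}^ks_b\Big)\cdot\sum_{b=1}^ks_b\bV_b.
\]
Then for every $a\in[k]$ the set $\{-1,1\}^k$ can be partitioned into $2^{k-2}$ pairs $\{\bs,\bs'\}$ with $\bxi_{\bs}+\bxi_{\bs'}=\bV_a$, called positive, and $2^{k-2}$ pairs with $\bxi_{\bs}+\bxi_{\bs'}=-\bV_a$, called negative.
\end{lemma}

\begin{proof}
We pair $\bs$ and $\bs'$ if they differ exactly in the coordinate $a$, say $s_a=1$ and $s_a'=-1$. With $\chi=\prod_{b\ne a}s_b$ and $\mathbf{U}=\sum_{b\ne a}s_b\bV_b$ we get
\[
\bxi_{\bs}+\bxi_{\bs'}=\frac\chi2\cdot(\mathbf{U}+\bV_a)-\frac\chi2\cdot(\mathbf{U}-\bV_a)=\chi\cdot\bV_a.
\]
Since $k\ge2$, exactly half of the $2^{k-1}$ pairs have $\chi=1$.
\end{proof}

\subsection{Key step 2: Choosing the thresholds}

\begin{lemma}\label{lethr}
Let $\V\subseteq\R^r$ have $J$ elements, and let
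\[
F(a,i,y)=\kappa(a,y)+V_i(a,y)\qquad(a\in[k],\ i\in[r],\ y\in\{0,\dots,Y-1\})
\]
with $\kappa(a,y)\in\R$ and $\bV(a,y)\in\V$. Then there are an index set of size at most $4Y+J\cdot2^k$ and, for each index $j$, real numbers $\theta_{j,a}$, $\alpha_{j,a}$ and $\xi_{j,i}$, such that for all $a$, $i$ and $y$ we have $\theta_{j,a}\ne y$ for all $j$,
\begin{equation}\label{big}
\sum_j(y-\theta_{j,a})_+=(y+1)^2+y^2
\end{equation}
and
\begin{equation}\label{small}
\sum_{j:\,\theta_{j,a}<y}(\alpha_{j,a}+\xi_{j,i})=F(a,i,y).
\end{equation}
\end{lemma}

\begin{proof}
For every $a$ we split $\{0,\dots,Y-1\}$ into groups of size at most $2^{k-2}$ on which $\bV(a,\cdot)$ is constant. We can do this with at most one incomplete group for each element of $\V$. Hence $G=\lfloor Y/2^{k-2}\rfloor+J$ groups suffice. Allowing empty groups, we denote them by $T_{1,a},\dots,T_{G,a}$. Let $\bV_{g,a}$ be the value of $\bV(a,\cdot)$ on $T_{g,a}$, with $\bV_{g,a}=\bo$ if this group is empty.

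The index set is $[G]\times\{-1,1\}^k$, which has $G\cdot2^k\le4Y+J\cdot2^k$ elements. For $j=(g,\bs)$, let $\bxi_j$ be the vector $\bxi_{\bs}$ of Lemma \ref{lecube} formed from $\bV_{g,1},\dots,\bV_{g,k}$.

Fix $a$ and $g$, and pair the indices $(g,\bs)$ according to Lemma \ref{lecube} for this $a$. Since $|T_{g,a}|\le2^{k-2}$, we can assign to every $y'\in T_{g,a}$ a positive pair and a negative pair, using no pair twice. We set
\[
(\theta_{j,a},\alpha_{j,a})=\begin{cases}
\big(y'-\tfrac12,\ \tfrac12\kappa(a,y')\big)&\text{if $j$ is in the positive pair of }y',\\[2pt]
\big(y'+\tfrac12,\ -\tfrac12\kappa(a,y')\big)&\text{if $j$ is in the negative pair of }y',\\[2pt]
(Y,\ 0)&\text{if $j$ is in no assigned pair.}
\end{cases}
\]
No threshold lies in $\{0,\dots,Y-1\}$, and the indices of the third kind contribute to neither of the two sums.

For fixed $a$, every $y'\in\{0,\dots,Y-1\}$ has exactly one positive and one negative pair. Therefore the left-hand side of \eqref{big} equals
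\[
\sum_{y'=0}^{y}2\Big(y-y'+\frac12\Big)+\sum_{y'=0}^{y-1}2\Big(y-y'-\frac12\Big)=(y+1)^2+y^2.
\]
The sum of $\alpha_{j,a}+\xi_{j,i}$ is $F(a,i,y')$ over the positive pair of $y'$, and it is $-F(a,i,y')$ over the negative pair. Therefore the left-hand side of \eqref{small} equals
\[
\sum_{y'=0}^{y}F(a,i,y')-\sum_{y'=0}^{y-1}F(a,i,y')=F(a,i,y).\qedhere
\]
\end{proof}

\subsection{Key step 3: Hidden units for one product of spheres}
The units which we now define do not vanish outside the given product of spheres. We show that their contribution there is harmless.

\begin{lemma}\label{leloc}
Let $f$ have a codebook with $J$ elements. Let $\bu^\circ\in H_k$, $\bv^\circ\in H_r$ and $\Omega=S(\bu^\circ)\times S(\bv^\circ)\times\{0,1\}^t$. Then for $\Lambda>0$ there are $f_\Lambda\in\F(n,4Y+J\cdot2^k)$ and $P_\Lambda\in\mathcal{P}$ such that
\[
f_\Lambda-P_\Lambda\to f\cdot\one_\Omega\qquad(\Lambda\to\infty).
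\]
\end{lemma}

\begin{proof}
We apply Lemma \ref{lethr} to $F(a,i,y(\bz))=f(\bu^\circ\oplus\be_a,\bv^\circ\oplus\be_i,\bz)$. Write $\bar\bu=\bu\oplus\bu^\circ$ and $\bar\bv=\bv\oplus\bv^\circ$, and define the affine functions
\[
E_j(\bx)=y(\bz)-\sum_{a=1}^k\theta_{j,a}\bar u_a\qquad\text{and}\qquad B_j(\bx)=\sum_{a=1}^k\alpha_{j,a}\bar u_a+\sum_{i=1}^r\xi_{j,i}\bar v_i.
\]
Choose $\Gamma>\max_{j,\bx}|E_j(\bx)|$ and set
\[
A_j(\bx)=E_j(\bx)+\Gamma\cdot(1-|\bar\bv|)+(r+1)\cdot\Gamma\cdot(1-|\bar\bu|).
\]
Since the absolute value of $1-|\bar\bv|$ is at most $r$, there are three cases.
\begin{itemize}
\item If $|\bar\bu|\ne1$, then $A_j(\bx)$ is nonzero and has the sign of $1-|\bar\bu|$.
\item If $|\bar\bu|=1$ and $|\bar\bv|\ne1$, then $A_j(\bx)$ is nonzero and has the sign of $1-|\bar\bv|$.
\item If $\bar\bu=\be_a$ and $\bar\bv=\be_i$ for some $a$ and $i$, i.e., if $\bx\in\Omega$, then $A_j(\bx)=y(\bz)-\theta_{j,a}\ne0$ and $B_j(\bx)=\alpha_{j,a}+\xi_{j,i}$.
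\end{itemize}
Now set
\[
f_\Lambda(\bx)=\sum_j\sigma\big(\Lambda A_j(\bx)+B_j(\bx)\big)\qquad\text{and}\qquad\tilde f_\Lambda(\bx)=\sum_{j:\,A_j(\bx)>0}\big(\Lambda A_j(\bx)+B_j(\bx)\big).
\]
We have $\sigma(w)-w_+=\log(1+e^{-|w|})$ for $w\in\R$, and no $A_j(\bx)$ is zero. Hence $f_\Lambda-\tilde f_\Lambda\to0$.

It remains to show that $P_\Lambda=\tilde f_\Lambda-f\cdot\one_\Omega$ belongs to $\mathcal{P}$. Fix $(\bu,\bv)$. In the first two cases the signs of the $A_j$ do not depend on $\bz$, so $P_\Lambda=\tilde f_\Lambda$ is an affine function of $y(\bz)$. In the third case \eqref{big} and \eqref{small} give
\[
\tilde f_\Lambda(\bx)=\Lambda\cdot\big((y(\bz)+1)^2+y(\bz)^2\big)+f(\bx),
\]
so $P_\Lambda$ is a quadratic polynomial in $y(\bz)$.
\end{proof}

\subsection{Key step 4: Removing the polynomial part}

\begin{proof}[Proof of Theorem \ref{th2}]
The $2^{k+r}/(kr)$ sets $\Omega$ of Lemma \ref{leloc} form a partition of $\{0,1\}^n$. Summing over them, we obtain functions $f_\Lambda\in\F(n,m_1)$ and $P_\Lambda\in\mathcal{P}$ with $f_\Lambda-P_\Lambda\to f$, where
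\[
m_1=\frac{2^{k+r}}{k\cdot r}\cdot\big(4\cdot2^t+J\cdot2^k\big)=\frac{4\cdot2^n+J\cdot2^{2k+r}}{k\cdot r}.
\]
As $\mathcal{P}$ is a linear space, it contains $-P_\Lambda$. By Lemma \ref{lefew} b) and \eqref{add}, the function $f_\Lambda-P_\Lambda$ lies in the closed set $\Fb(n,m_1+4n^2\cdot2^{k+r})$ for every $\Lambda$. So does its limit $f$.
\end{proof}

\section{APPENDIX: LOWER BOUND AND FURTHER PROOFS}\label{appB}
In this appendix $N=2^n$, and $\M$ is the model of a Boltzmann machine on an arbitrary graph with $n$ visible units and $W$ parameters.

\subsection{A bound on the number of rounded distributions}
We use the following form of Warren's theorem (see \cite{War68} and Theorem 8.3 in \cite{AB99}). If $P_1,\dots,P_M$ are real polynomials of degree at most $d$ in $W\le M$ variables, then the set $\{i:P_i(\mathbf{t})>0\}$ takes at most $2\cdot(2eMd/W)^W$ different values as $\mathbf{t}$ ranges over $\R^W$.

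\begin{lemma}\label{lecov}
Let $W\le N$ and $Q\in\N$. For $q\in\M$ set $\hat q(\bx)=\lceil Q\cdot q(\bx)\rceil/Q$. Then
\[
\big|\{\hat q:q\in\M\}\big|\le2\cdot(2eNQ)^W.
\]
\end{lemma}

\begin{proof}
Let $\mathbf{t}\in(0,\infty)^W$ consist of the exponentials of the parameters. For every state of the units, \eqref{joint} is a product of distinct entries of $\mathbf{t}$. Hence $q(\bx)=Z_{\bx}(\mathbf{t})/Z(\mathbf{t})$ with polynomials $Z_{\bx}$ and $Z=\sum_{\bx}Z_{\bx}$ of degree at most $W$. The integer $\lceil Q\cdot q(\bx)\rceil$ is the number of $j\in\{0,\dots,Q-1\}$ with $Q\cdot Z_{\bx}(\mathbf{t})-j\cdot Z(\mathbf{t})>0$. We apply Warren's theorem to these $NQ$ polynomials.
\end{proof}

\subsection{A lower bound on the number of parameters}

\begin{lemma}\label{lelow}
Let $\epsilon\ge0$ and $D(\M)\le\epsilon$. Then
\[
W\ge\frac{e^{-\epsilon}\cdot2^n}{112\cdot n}\qquad\text{and}\qquad W\ge c_6\cdot\rho_n(\epsilon)\cdot\frac{2^n}{n}.
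\]
\end{lemma}

\begin{proof}
We take $c_6\le1$. Then both claims are trivial for $W>N$, so we assume $W\le N$.

In a \textit{first step} we prove the first inequality. Set $K=\lfloor Ne^{-\epsilon}/16\rfloor$ and assume for the moment $K\ge1$. We use Lemma \ref{lecov} with $Q=N$, so that $q\le\hat q$ and $\sum_{\bx}\hat q(\bx)\le2$. Let $S\subseteq\{0,1\}^n$ have $K$ elements, and let $p$ be uniform on $S$. There is a $q\in\M$ with $D(p\|q)\le\epsilon+\log2$, and for this $q$ we have
\[
\prod_{\bx\in S}\hat q(\bx)\ge\prod_{\bx\in S}q(\bx)=\Big(\frac{e^{-D(p\|q)}}{K}\Big)^K\ge\Big(\frac{e^{-\epsilon}}{2K}\Big)^K.
\]
For a fixed $\hat q$, the sum of the left-hand side over all such sets $S$ is at most $2^K/K!$. Consequently
\[
\binom NK\cdot\Big(\frac{e^{-\epsilon}}{2K}\Big)^K\le2\cdot(2eN^2)^W\cdot\frac{2^K}{K!}.
\]
Since $K!\cdot\binom NK\ge(N/2)^K$ and $Ne^{-\epsilon}/(8K)\ge2$, we obtain $2^K\le2\cdot(2eN^2)^W$. Thus $K\le1+W\cdot(2n+3)$, which also holds for $K=0$. We conclude $Ne^{-\epsilon}/16\le K+1\le7nW$, which is the first inequality. By \eqref{R} it implies the second one for $\epsilon\ge6^{-4}$.

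In a \textit{second step} we consider $0<\epsilon<6^{-4}$. Set $\lambda=\log(1/\epsilon)$ and $Q=\lceil N/\sqrt\epsilon\rceil\le2N/\sqrt\epsilon$. For every $p\in\Delta_n$ there is a $q\in\M$ with $D(p\|q)\le2\epsilon$. Pinsker's inequality gives
\[
\sum_{\bx}|p(\bx)-\hat q(\bx)|\le\sqrt{2D(p\|q)}+\frac NQ\le3\sqrt\epsilon.
\]
After deleting one coordinate, $\Delta_n$ becomes a subset of $\R^{N-1}$ of volume $1/(N-1)!$. We have covered it by $\ell_1$-balls of radius $3\sqrt\epsilon$, each of which has volume $(6\sqrt\epsilon)^{N-1}/(N-1)!$. Because of $6\sqrt\epsilon\le\epsilon^{1/4}$, Lemma \ref{lecov} yields
\[
\epsilon^{-(N-1)/4}\le2\cdot\big(4eN^2/\sqrt\epsilon\big)^W.
\]
Taking logarithms, we get
\[
\frac{N\lambda}{8}\le\log2+W\cdot\Big(\log(4e)+2n\log2+\frac\lambda2\Big)\le5W\cdot\max\{n,\lambda\}.
\]
Hence $W\ge N\cdot\min\{n,\lambda\}/(40n)$. Since $R(\epsilon)\le2\lambda$ by \eqref{R}, the second inequality follows. The case $\epsilon=0$ is obtained by letting $\epsilon$ tend to zero.
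\end{proof}

\subsection{Further proofs}

\begin{proof}[Proof of Corollary \ref{co1}]
The lower bound follows from the first inequality of Lemma \ref{lelow} with $\epsilon=D(\RBM(n,m))$, because $W\le3mn$ and $\log336<6$.

For the upper bound set $\mu=\log_2m$ and $n'=\lfloor\log_2(m\mu^2/(4c_4))\rfloor$. From $m\mu^2\le mn^2\le2^n$ we get $n'\le n$. If $m$ exceeds a suitable absolute constant, then $n'\ge\mu/2$, and hence $c_4\cdot2^{n'}/(n')^2\le m$. As $\rho_{n'}(1)\le1$, Corollary \ref{co2} and \eqref{lift} give
\[
D(\RBM(n,m))\le1+(n-n')\log2\le1+\log\frac{8c_4\cdot2^n}{m\mu^2}.
\]
For the finitely many remaining values of $m$, the trivial bound $D(\RBM(n,m))\le n\log2$ suffices if $c_3$ is large enough.
\end{proof}

\end{document}
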